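\documentclass[11pt]{article}
\usepackage{fullpage,url}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\title{The Guaranteed Gain of Stratified Sampling\\ in Minibatch Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def \ba {\mathbf{a}}
\def \bc {\mathbf{c}}
\def \bu {\mathbf{u}}
\def \w {\mathbf{w}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \C {\mathcal{C}}
\def \K {\mathcal{K}}
\def \Ev {\mathcal{E}}
\def \E {\mathbb{E}}
\def \R {\mathbb{R}}
\def \Sp {\mathbb{S}}
\def \V {\mathbb{V}}
\def \Id {\mathrm{Id}}

\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Minibatch Stochastic Gradient Descent (SGD) can be accelerated by splitting the data into strata and sampling each stratum in proportion to its size times its standard deviation. The gain is usually attributed to cluster structure. We ask how much is gained on an arbitrary dataset, and which dataset gains least. We prove that in dimension $d$ one distribution is exactly the worst for every number $k$ of strata: Student's $t$ with $d+2$ degrees of freedom. The worst ratio of stratified to uniform variance is $1-(\frac k\pi\sin\frac\pi k)^2$ on the line, and $(1+O(\frac{\log d}{d}))k^{-2/d}$ for $d\ge2$, uniformly in $k$. A non-iterative algorithm meets these bounds. Adding importance sampling lowers the dimension in the worst ratio by exactly one. For a prescribed covariance we obtain nearly matching dimension-free bounds, with no assumption on the tails. In contrast, $k$-means strata guarantee no gain at all.
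\end{abstract}

\section{Introduction}
The convergence of minibatch Stochastic Gradient Descent is governed by the variance of its gradient estimator. Zhao and Zhang~\cite{ZZ14} proposed to reduce this variance by dividing the training set into $k$ strata. If stratum $i$ holds a fraction $p_i$ of the data and its features have variance $v_i$, it receives a share of the minibatch proportional to $p_i\sqrt{v_i}$, and the strata are chosen to minimize $\sum_ip_i\sqrt{v_i}$. In the resulting convergence bound, the square of this sum replaces the total feature variance $\sigma^2$. Their analysis does not say how small the sum is. It is small for well-clustered data, but one might expect that unclustered or heavy-tailed data can make the method useless.

We show that this expectation is wrong, and we find the exact worst case. Every dataset in $\R^d$ has $k$ strata with
\[
\Big(\sum_{i=1}^kp_i\sqrt{v_i}\Big)^2\le\rho_{d,k}\,\sigma^2,
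\]
where $\rho_{d,k}$ is the optimal ratio for the single density proportional to $(1+\|\x\|^2)^{-(d+1)}$. We compute $\rho_{d,k}$ when $d=1$ or $k=2$, and in general up to a factor that tends to one with the dimension. The reason for an exact answer is a symmetry of the objective. After the data are lifted to the light cone of Minkowski space, $p_i\sqrt{v_i}$ becomes the Minkowski length of the total of stratum $i$. The objective is therefore Lorentz invariant, and one can average over the rotations that fix the total of the dataset. The same argument gives the exact worst case for stratified importance sampling. We also prove that, for a given covariance matrix, no distribution is much harder to stratify than the Gaussian.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the algorithm and its analysis, Section~\ref{sec:examples} works through examples, including the failure of $k$-means, and Section~\ref{sec:conclusion} lists what remains open.

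\section{Related Work}
\label{sec:related}
The allocation rule above is due to Neyman~\cite{Ney34}, and the choice of strata has been studied since Dalenius~\cite{Dal50}. For a smooth density $f$ on the line and large $k$, the optimal squared objective is approximately $(\int\sqrt f)^4/(12k^2)$~\cite{DH59,Ser68}. By Carlson's inequality~\cite{Car34}, Student's $t$ with three degrees of freedom maximizes this expression for a given variance; see~\cite{LYZ04} for multivariate versions. These facts predict the large-$k$ limit of our main theorem. We are not aware of an earlier sharp bound for a finite number of strata.

The closest finite-$k$ guarantee comes from quantization. Corlay and Pag\`es~\cite{CP15} obtain the same objective as the worst variance over Lipschitz integrands, and relate it to the quadratic quantization error. That error also controls the estimators of~\cite{DMR06,Axi24}. By Pierce's lemma~\cite{LP08}, its square is at most $C_{d,\delta}\|X\|_{2+\delta}^2k^{-2/d}$ for every $\delta>0$. The higher moment is essential to this route, so it gives no comparison with uniform sampling on an arbitrary dataset (Proposition~\ref{prop:kmeans}). The variance rate $b^{-1-2/d}$ with $b$ samples is classical on the cube~\cite{Hab66}. Determinantal minibatches~\cite{BGL21} have recently reached this rate for large i.i.d.\ samples from a smooth density bounded below on the cube~\cite{TGBG26}. Our bounds hold for every dataset, use only its variance, and have optimal or nearly optimal constants. Importance sampling for SGD is studied in~\cite{ZZ15}. Wang, Wang and Hu~\cite{WWH26} show that stratifying an importance sampler does not increase its asymptotic variance; we determine the decrease that can be guaranteed.

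Several of our tools are borrowed. The light-cone lift is standard in M\"obius geometry~\cite{HJ03}. Miller, Teng, Thurston and Vavasis~\cite{MTTV97} construct graph separators by stereographic projection, conformal centering and a random cut, and our algorithm has the same outline. Averaging over rotations is a familiar way to show that the circle is extremal for inscribed polygons~\cite{Sch71}. Our covariance bound uses Gaussian codebooks, which are known to achieve the Gaussian distortion on long blocks from non-Gaussian sources~\cite{Sak69,Lap97}, together with a standard tilting argument~\cite{KV12}. For the quantization of Gaussian processes, see~\cite{LP04}.

\section{Stratified Sampling on Arbitrary Datasets}
\label{sec:main}
\subsection{Preliminaries}
All norms are Euclidean. We write $\V(X)=\E\|X-\E X\|^2$ and $\E[X;\Ev]=\E[X1_\Ev]$, and $\Sp^d$ is the unit sphere of $\R^{d+1}$.

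\begin{definition}
A $k$-stratification of a square-integrable random vector $X$ is a random index $I\in[k]$ on the same probability space. With $p_i=\Pr(I=i)$ and $v_i=\V(X\mid I=i)$, let
\[
N(X;I)=\sum_{i=1}^kp_i\sqrt{v_i},\qquad N_k(X)=\inf_IN(X;I).
\]
Empty strata are allowed and contribute zero.
\end{definition}

\begin{property}\label{pr:N}
(i) $N(X+X';I)\le N(X;I)+N(X';I)$. (ii) $N(X;I)^2\le\sum_ip_iv_i\le\E\|X-\bc_I\|^2$ for any points $\bc_1,\dots,\bc_k$. (iii) Refining $I$ does not increase $N(X;I)$.
\end{property}
Part (i) is Minkowski's inequality, (ii) is Jensen's inequality, and (iii) is (ii) applied inside each stratum.

\begin{definition}
On the cone $\K_d=\{(z_0,\z)\in\R\times\R^{d+1}:z_0\ge\|\z\|\}$, let
\[
M(z_0,\z)=\sqrt{z_0^2-\|\z\|^2},\qquad F_{\ba}(z_0,\z)=\frac{z_0-\langle\ba,\z\rangle}{\sqrt{1-\|\ba\|^2}}\quad(\|\ba\|<1).
\]
For an integrable random vector $Z\in\K_d$, let $M_k(Z)=\inf_I\sum_{i=1}^kM(\E[Z;I=i])$. For $U$ uniform on $\Sp^d$, let
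\[
\rho_{d,k}=M_k\big((1,U)\big)^2.
\]
\end{definition}

\begin{property}\label{pr:M}
(i) $M=\inf_{\ba}F_{\ba}$ on $\K_d$, and $M(z_0,\z)=F_{\ba}(z_0,\z)$ exactly when $\z=z_0\ba$. (ii) If $M(z_0,\z)>0$, some linear bijection of $\K_d$ preserves $M$ and sends $(z_0,\z)$ to $(M(z_0,\z),0)$.
\end{property}
Part (i) follows from the Cauchy--Schwarz inequality and the identity
\[
(z_0-\|\ba\|\|\z\|)^2-(1-\|\ba\|^2)M(z_0,\z)^2=(\|\z\|-z_0\|\ba\|)^2,
\]
the infimum being approached by $\ba=c\z/z_0$ as $c\uparrow1$. The map in (ii) is a Lorentz boost. Since $F_{\ba}$ is linear, exchanging two infima gives
\begin{equation}\label{eq:dual}
M_k(Z)=\inf_{\ba_1,\dots,\ba_k}\E\min_iF_{\ba_i}(Z).
\end{equation}
In particular, $M_k(Z)$ depends only on the law of $Z$.

\subsection{Problem Setting}
We use the setting of~\cite{ZZ14}. The examples are $(\x_s,y_s)\in\R^d\times[m]$ for $s\in[n]$, and the objective is $P(\w)=\frac1n\sum_s\ell(\w;\x_s,y_s)$, with any regularizer included in $\ell$. The gradient $\nabla_\w\ell(\w;\x,y)$ is $L$-Lipschitz in $\x$. The indices are partitioned into strata $\C_i$, each containing one label. At step $t$, stratified SGD draws $b_i$ independent uniform examples from $\C_i$, where $\sum_ib_i=b$, and weights their average gradient by $p_i=|\C_i|/n$. This estimator is unbiased, and its variance given $\w_t$ satisfies
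\begin{equation}\label{eq:Vt}
V_t\le L^2\sum_i\frac{p_i^2v_i}{b_i},
\end{equation}
where $v_i$ is the feature variance of $\C_i$. Equality holds for $\ell=\frac12\|\w-\x\|^2$, with $L=1$.

Theorem~1 of~\cite{ZZ14} states the following. If $P$ is $H$-strongly convex and $(1/\gamma)$-smooth with minimizer $\w^*$, if $\w_1=0$, and if the step sizes are $\eta_t=1/(a_0+Ht)$ with $a_0\ge1/\gamma-H$, then
\begin{equation}\label{eq:ZZ}
\frac1T\sum_{t=1}^T\E P(\w_{t+1})-P(\w^*)\le\frac1T\Big[\frac{a_0}2\|\w^*\|^2+\sum_{t=1}^T\frac{\E V_t}{a_0+Ht}\Big].
\end{equation}

The classes are stratified separately, so consider one class first. We identify it with the random vector $X=\x_s$ for uniform $s$; a stratification is then a partition of the examples. For real $b_i$, the sum in~\eqref{eq:Vt} is minimized by $b_i\propto p_i\sqrt{v_i}$, with value $N(X;I)^2/b$. Uniform sampling gives $\V(X)/b$. Our question is how large $N_k(X)^2/\V(X)$ can be. We return to labels and integer allocations in Theorem~\ref{thm:sgd}.

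\subsection{Algorithm}
Lift each point $\x\in\R^d$ to the boundary of $\K_d$ by
\[
\Lambda(\x)=\Big(\frac{\|\x\|^2+1}2,\ \x,\ \frac{\|\x\|^2-1}2\Big)=\frac{\|\x\|^2+1}2\,\big(1,\Pi(\x)\big),\qquad\Pi(\x)=\frac{(2\x,\ \|\x\|^2-1)}{\|\x\|^2+1}.
\]
The map $\Pi:\R^d\to\Sp^d$ is the inverse stereographic projection. For every event $\Ev$,
\begin{equation}\label{eq:lift}
M\big(\E[\Lambda(X);\Ev]\big)^2=\Pr(\Ev)\,\E[\|X\|^2;\Ev]-\|\E[X;\Ev]\|^2=\Pr(\Ev)^2\,\V(X\mid\Ev).
\end{equation}
Hence $N_k(X)=M_k(\Lambda(X))$. If $\E X=0$ and $\V(X)=1$, then $\E\Lambda(X)=(1,0)$, which is fixed by all rotations of the sphere. This suggests standardizing the data and cutting the sphere at random, as in Algorithm~\ref{alg}.

\begin{algorithm}[htpb]
\caption{Stereographic Stratification}\label{alg}
\begin{algorithmic}
\STATE {\bf Input}: points $\x_1,\dots,\x_n\in\R^d$, number of strata $k$.
\STATE Compute the mean $\bar\x$ and the variance $\sigma^2$; if $\sigma=0$, return one stratum;
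\IF{$d=1$ or $k=2$}
\STATE Let $\bu_1,\dots,\bu_k\in\Sp^d$ be a uniformly rotated regular $k$-gon (an antipodal pair if $k=2$);
\ELSE
\STATE Draw $\bu_1,\dots,\bu_k$ independently and uniformly from $\Sp^d$;
\ENDIF
\FOR{$s=1,\dots,n$}
\STATE Put $s$ in a stratum $\C_i$ that maximizes $\langle\bu_i,\Pi((\x_s-\bar\x)/\sigma)\rangle$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The cost is $O(nkd)$, that of one $k$-means iteration. On the line, the cuts are at $\bar x+\sigma\tan(\phi+j\pi/k)$ for $j\in[k]$, with $\phi$ uniform, and the two unbounded intervals form one stratum. By Property~\ref{pr:N}(iii), the same guarantee holds for $k+1$ strata that are all intervals.

\subsection{Analysis}
We start with an inequality on the cone.

\begin{lemma}\label{lem:cone}
Let $Z=Z_0(1,W)$ be integrable, with $Z_0\ge0$ and $W\in\Sp^d$.
\begin{itemize}
\item[(a)] $M_k(Z)^2\le\rho_{d,k}M(\E Z)^2$. Equality holds if the measure $\nu(S)=\E[Z_0;W\in S]$ is rotation invariant.
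\item[(b)] If $Z^{(n)}$ has the empirical law of $n$ independent copies of $Z$, then $M_k(Z^{(n)})\to M_k(Z)$ almost surely, for each $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $M(\E Z)=0$, use one stratum. Otherwise apply the map of Property~\ref{pr:M}(ii). It preserves both sides and the boundary of $\K_d$, so we may assume $\E Z_0=M(\E Z)$. Fix $\ba_1,\dots,\ba_k$ and let $Q$ be an independent uniform rotation. Given $Z$, the vector $Q^\top W$ is uniform on $\Sp^d$. By~\eqref{eq:dual},
\[
M_k(Z)\le\E\min_iF_{Q\ba_i}(Z)=\E\big[Z_0\min_iF_{\ba_i}(1,Q^\top W)\big]=\E Z_0\cdot\E\min_iF_{\ba_i}(1,U).
\]
Taking the infimum over the $\ba_i$ proves the inequality. If $\nu$ is rotation invariant, then $\E Z=(\E Z_0,0)$, and the last expression equals $\E\min_iF_{\ba_i}(Z)$ for every choice of the $\ba_i$. This gives equality.

(b) The empirical laws converge almost surely in the Wasserstein-1 distance, so there are couplings with $\E\|Z^{(n)}-Z\|\to0$. The function $M$ is uniformly continuous on bounded subsets of $\K_d$. Thus $M(\E[Z^{(n)};I=i])-M(\E[Z;I=i])\to0$ uniformly in $I$ and $i$.
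\end{proof}

The worst distribution can now be identified.

\begin{thm}\label{thm:main}
For all $d,k\ge1$ and every square-integrable $X\in\R^d$,
\[
N_k(X)^2\le\rho_{d,k}\,\V(X).
\]
Equality holds for every $k$ when $X$ has density proportional to $(1+\|\x\|^2)^{-(d+1)}$, a spherical Student law with $d+2$ degrees of freedom. The constant is also best possible for finite datasets.
\end{thm}
\begin{proof}
The inequality is Lemma~\ref{lem:cone}(a) for $Z=\Lambda(X)$, by~\eqref{eq:lift}. The map $\Pi$ is conformal and scales lengths by $2/(1+\|\x\|^2)$. Hence it carries $(1+\|\x\|^2)^{-d}\,d\x$ to a multiple of the uniform measure. Since $Z_0=(1+\|X\|^2)/2$, the stated density makes $\nu$ rotation invariant. For the last claim, take large samples from this density and apply Lemma~\ref{lem:cone}(b) with $k$ strata and with one stratum.
\end{proof}

To evaluate $\rho_{d,k}$ we need some facts about spherical caps. The coordinate $U_1$ has density
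\[
f(h)=d\,\mu_0(1-h^2)^{d/2-1},\qquad\mu_0=\frac{\Gamma(\frac{d+1}2)}{2\sqrt\pi\,\Gamma(\frac d2+1)}.
\]
For $p\in[0,1]$, define $h=h(p)\in[-1,1]$ by $\Pr(U_1\ge h)=p$, and put
\[
\mu(p)=\E[U_1;U_1\ge h]=\mu_0(1-h^2)^{d/2},\qquad g(p)=\sqrt{p^2-\mu(p)^2}.
\]
For $p>0$, let $\beta(p)=\mu(p)/p$ be the mean height of the cap.

\begin{lemma}\label{lem:cap}
(a) $1-\beta(p)^2\ge p^{2/d}$. (b) Every probability vector $(p_1,\dots,p_k)$ satisfies $\sum_ig(p_i)\ge k\,g(1/k)$.
\end{lemma}
\begin{proof}
We have $\mu'=h$, $h'=-1/f(h)$, and $\mu\mu''=-(1-h^2)/d$. The derivative of $(1-s^2)f(s)$ is $-d\cdot sf(s)$, so integration by parts gives
\[
d\cdot\E[U_1(U_1-h);U_1\ge h]=\E[1-U_1^2;U_1\ge h].
\]
Since $\E[U_1^2\mid U_1\ge h]\ge\beta^2$, it follows that
\begin{equation}\label{eq:stein}
d\cdot\beta(\beta-h)\le1-\beta^2.
\end{equation}

(a) As $\beta'=(h-\beta)/p$, inequality~\eqref{eq:stein} says that $\log(1-\beta^2)$ has derivative at most $\frac2d\cdot\frac1p$. Integrate from $p$ to $1$ and use $\beta(1)=0$.

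(b) First, $g$ is convex on $[0,1/2]$. There $0\le h\le\beta\le1$, and differentiating $g^2$ twice and using~\eqref{eq:stein} gives
\begin{align*}
g^3g''&=(1+\tfrac1d)(1-h^2)(p^2-\mu^2)-(p-\mu h)^2\\
&=p^2\big[\tfrac1d(1-h^2)(1-\beta^2)-(\beta-h)^2\big]\ \ge\ p^2(\beta-h)\,h\,(1-h\beta)\ \ge\ 0.
\end{align*}

Second, we show that
\begin{equation}\label{eq:two}
S:=g(p)+g(1-p)\ge c:=2g(1/2)\qquad(0\le p<1/2).
\end{equation}
Let $z=1-2p$. Since $\mu(p)=\mu(1-p)$, we have $g(1-p)^2-g(p)^2=z$. Therefore $S^2\ge z$, which settles the case $z\ge c^2$. Also, because $c^2=1-4\mu_0^2$,
\begin{equation}\label{eq:S}
S^2+\frac{z^2}{S^2}=1+z^2-4\mu^2=c^2+z^2\psi(z),\qquad\psi(z):=1+\frac{4(\mu_0^2-\mu^2)}{z^2}.
\end{equation}
The derivative of $\mu_0^2-\mu^2$ with respect to $z^2$ is $\mu h/(2z)$. From $z=2\int_0^hf$ we get
\[
\frac z{\mu h}=2d\int_0^1\Big(\frac{1-h^2s^2}{1-h^2}\Big)^{d/2}\frac{ds}{1-h^2s^2},
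\]
which increases with $h$, and hence with $z$. So $\mu_0^2-\mu^2$ is a concave function of $z^2$ that vanishes at zero, and $\psi$ is nonincreasing. Now use that $x+z^2/x$ increases in $x\ge z$. At $z=c^2$ we know $S^2\ge c^2$, so~\eqref{eq:S} gives $\psi(c^2)\ge1/c^2$. For $z<c^2$ we then have $S^2+z^2/S^2\ge c^2+z^2/c^2$, with both $S^2$ and $c^2$ at least $z$. This proves~\eqref{eq:two}.

Finally, let $k\ge2$. If all $p_i\le1/2$, convexity proves (b). Otherwise, say $p_1=1-q$ with $q<1/2$. By~\eqref{eq:two} and convexity,
\[
\sum_ig(p_i)\ge2g(1/2)-g(q)+(k-1)\,g\Big(\frac q{k-1}\Big).
\]
The right side has derivative $g'(q/(k-1))-g'(q)\le0$. It is therefore at least its value at $q=1/2$, which is at least $k\,g(1/k)$ by convexity.
\end{proof}

This lemma gives lower bounds on $\rho_{d,k}$, and the algorithm gives upper bounds.

\begin{thm}\label{thm:values}
Let $C_d=(2\pi(d+1))^{1/d}$. For all $d,k\ge1$,
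\[
\rho_{1,k}=1-\Big(\frac k\pi\sin\frac\pi k\Big)^2\le\frac{\pi^2}{3k^2},\qquad
\rho_{d,2}=1-\frac{\Gamma(\frac{d+1}2)^2}{\pi\,\Gamma(\frac d2+1)^2},\qquad
k^{-2/d}\le\rho_{d,k}\le C_d\,k^{-2/d}.
\]
On every dataset, the output $I$ of Algorithm~\ref{alg} satisfies $\E N(X;I)^2\le C_dk^{-2/d}\,\V(X)$. If $d=1$ or $k=2$, it satisfies the optimal bound $\E N(X;I)^2\le\rho_{d,k}\V(X)$.
\end{thm}
\begin{proof}
Among events of probability $p$, a cap maximizes $\E[\langle\bu,U\rangle;\Ev]$ for each unit vector $\bu$. Hence $\|\E[U;\Ev]\|\le\mu(p)$ and $M(\E[(1,U);\Ev])\ge g(p)$. Lemma~\ref{lem:cap} yields
\begin{equation}\label{eq:lower}
\rho_{d,k}\ge k^2g(1/k)^2=1-\beta(1/k)^2\ge k^{-2/d}.
\end{equation}

For the upper bounds, let $Z=Z_0(1,W)$ have mean $(1,0)$. This covers both $(1,U)$ and the lift of a standardized dataset. Fix unit vectors $\bu_i$, let $I$ maximize $\langle\bu_i,W\rangle$, and put $B=\E[Z_0\max_i\langle\bu_i,W\rangle]\in[0,1]$. For $0\le c<1$,
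\begin{equation}\label{eq:B}
\sum_iM(\E[Z;I=i])\le\sum_iF_{c\bu_i}(\E[Z;I=i])=\frac{1-cB}{\sqrt{1-c^2}}.
\end{equation}
Letting $c\to B$ bounds the square of the left side by $1-B^2$. Suppose now that the $\bu_i$ are random, with a rotation invariant joint law. Then $B$ has mean $\bar B=\E\max_i\langle\bu_i,\mathbf e\rangle$, where $\mathbf e$ is any fixed unit vector. By Jensen's inequality, the expected squared objective is at most $1-\bar B^2$.

For a regular $k$-gon on $\Sp^1$, or an antipodal pair on $\Sp^d$, the cells are caps of measure $1/k$. So $\bar B=\beta(1/k)$, matching~\eqref{eq:lower}. This number is $\frac k\pi\sin\frac\pi k$ when $d=1$, and $2\mu_0$ when $k=2$. The bound $\pi^2/(3k^2)\le C_1k^{-2}$ follows from $\sin^2x\ge x^2-x^4/3$.

For independent $\bu_i$ and $d\ge2$, we have $\bar B=\E h(\zeta)$, where $\zeta$ is the minimum of $k$ independent uniform variables on $[0,1]$. Its density is nonincreasing and its mean is $1/(k+1)$. Move the mass of $\zeta$ on $(1/2,1]$, together with its mirror image in $[0,1/2)$, to the point $1/2$. This changes neither $\E\zeta$ nor $\E h(\zeta)$, since $h(1-p)=-h(p)$. For $d\ge2$, the formula $h'=-1/f(h)$ shows that $h$ is convex on $[0,1/2]$. Hence $\bar B\ge h(1/(k+1))\ge0$. Using $\mu(p)\le p$,
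\[
1-\bar B^2\le\big(\mu(\tfrac1{k+1})/\mu_0\big)^{2/d}\le(\mu_0k)^{-2/d}.
\]
Finally, $\Gamma(x+\frac12)^2\le x\Gamma(x)^2$ gives $\mu_0^{-2}\le2\pi(d+1)$.
\end{proof}

In the two cases with a closed form, the worst distribution is unique. In particular, no other distribution is worst for every $k$.

\begin{thm}\label{thm:unique}
Let $k=2$, or let $d=1$ and $k\ge2$. If $N_k(X)^2=\rho_{d,k}\V(X)>0$, then $X$ has the law in Theorem~\ref{thm:main}, up to translation and scaling.
\end{thm}
\begin{proof}
Standardize $X$ and let $\nu$ be the measure of Lemma~\ref{lem:cone} for $Z=\Lambda(X)$. It is a probability measure with mean zero, and it determines the law of $X$. We must show that it is uniform.

Let $\beta=\beta(1/k)\in(0,1)$, and apply~\eqref{eq:B} with $c=\beta$ to any rotation of the regular configuration. The left side is at least $\sqrt{1-\beta^2}$, so $B\le\beta$. But $B$ is continuous in the rotation and has mean $\beta$. Thus $B=\beta$, and~\eqref{eq:B} is an equality, for every rotation and every rule for ties. By Property~\ref{pr:M}(i), the cell $S_i$ of $\bu_i$ satisfies
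\begin{equation}\label{eq:cell}
\int_{S_i}\y\,d\nu(\y)=\beta\,\nu(S_i)\,\bu_i.
\end{equation}

For $k=2$, adding the two equations shows that every closed hemisphere has measure $1/2$. Also $\int|\langle\bu,\y\rangle|\,d\nu(\y)=B=\beta$ for every unit $\bu$. The uniform measure has the same two properties. The hemispherical transform has nonzero eigenvalues on all spherical harmonics of odd degree, and the cosine transform on all those of even degree~\cite[Section~3.4]{Gro96}. So $\nu$ is uniform.

For $d=1$, put $\alpha=\pi/k$ and $s_j=\sin(j\alpha)/(j\alpha)$, so that $\beta=s_1$. Equation~\eqref{eq:cell} says that $\nu$ annihilates every translate of $(e^{\mathrm it}-s_1)1_{|t|\le\alpha}$. Suppose that the Fourier coefficients of $\nu$ at $\pm j$ are nonzero for some $j\ge2$. Then $s_{j+1}=s_1s_j=s_{j-1}$, and so
\[
2\cos\alpha\,\sin(j\alpha)=\sin((j+1)\alpha)+\sin((j-1)\alpha)=2s_1\sin(j\alpha).
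\]
Since $s_1>\cos\alpha$, we get $\sin(j\alpha)=0$, and then $s_{j+1}=0$. Together these force $\sin\alpha=0$, which is false. The coefficients at $\pm1$ vanish because $\nu$ has mean zero, so $\nu$ is uniform.
\end{proof}

We next return to SGD, with labels and integer allocations. Let class $y$ have frequency $q_y$ and feature variance $\sigma_y^2$, and let $\bar\sigma=\sum_yq_y\sigma_y$.

\begin{thm}\label{thm:sgd}
(a) Let $mk\le b$. Every dataset has fixed single-label strata and an integer allocation for which
\[
V_t\le\bar V:=\frac{L^2\bar\sigma^2\rho_{d,k}}{b-mk+1}\qquad\text{for all }t.
\]
Under the assumptions of~\eqref{eq:ZZ}, with $H>0$, it follows that
\[
\frac1T\sum_{t=1}^T\E P(\w_{t+1})-P(\w^*)\le\frac{a_0\|\w^*\|^2}{2T}+\frac{\bar V(1+\log T)}{HT}.
\]
If each class is stratified by Algorithm~\ref{alg}, both bounds hold in expectation with $C_dk^{-2/d}$ in place of $\rho_{d,k}$.

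(b) Let $R_{d,b}$ be the supremum, over nonconstant one-class datasets in $\R^d$, of the minimum of $\frac b{\V(X)}\sum_ip_i^2v_i/b_i$ over all partitions and all positive integers $b_i$ with sum $b$. Then
\[
b^{-2/d}\le R_{d,b}\le\Big(1+\frac2d\Big)\Big(1+\frac d2\Big)^{2/d}C_d\,b^{-2/d}=\Big(1+O\Big(\frac{\log(d+1)}d\Big)\Big)b^{-2/d}.
\]
\end{thm}
\begin{proof}
(a) Apply Theorem~\ref{thm:main} to each class. This gives $K\le mk$ nonempty strata with $N:=\sum_ip_i\sqrt{v_i}\le\bar\sigma\sqrt{\rho_{d,k}}$. We may assume $N>0$. Set
\[
b_i=\max\big\{1,\lceil(b-K+1)p_i\sqrt{v_i}/N\rceil\big\}.
\]
These integers sum to less than $b+1$, and any spare samples can be assigned arbitrarily. Then $\sum_ip_i^2v_i/b_i\le N^2/(b-K+1)$, and the claims follow from~\eqref{eq:Vt} and~\eqref{eq:ZZ}. For Algorithm~\ref{alg}, Theorem~\ref{thm:values} and Minkowski's inequality give $\E N^2\le C_dk^{-2/d}\bar\sigma^2$.

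(b) There are at most $b$ strata, so $b\sum_ip_i^2v_i/b_i\ge N_b(X)^2$ by Cauchy--Schwarz. Hence $R_{d,b}\ge\rho_{d,b}\ge b^{-2/d}$. For the upper bound, use the construction in (a) with $m=1$ and $k=\lceil2b/(d+2)\rceil$, for which $b-k+1\ge bd/(d+2)$.
\end{proof}

The lower bound in (b) limits the actual error of the method. For $\ell=\frac12\|\w-\x\|^2$ and $\eta_t=1/t$, the iterate $\w_{T+1}$ is the average of the $T$ minibatch estimates of $\bar\x$. So $\E P(\w_{T+1})-P(\w^*)=\sum_t\E V_t/(2T^2)$. On this problem, $R_{d,b}$ is exactly the worst ratio between the errors of the best stratified SGD and of uniform SGD, even if the strata may change at every step.

Zhao and Zhang also consider strata formed from the current gradients, and remark that stratification can be combined with importance sampling. Let $G$ be the gradient of a uniform example at a fixed $\w$. For this comparison, let $d$ be the dimension of $G$, ignore labels, and allow real allocations. Stratification alone then guarantees the factor $\rho_{d,k}$, by Theorem~\ref{thm:main} applied to $G$. In the combined method, each draw from a stratum is made with probability proportional to the gradient norm and is reweighted to be unbiased.

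\begin{thm}\label{thm:is}
Let $d\ge2$, and let $V^{(k)}$ be the least variance of the combined method with $k$ strata. Then
\[
V^{(k)}\le\rho_{d-1,k}\,V^{(1)}\le\rho_{d-1,k}\,\V(G)/b.
\]
The constant $\rho_{d-1,k}$ is best possible, relative both to importance sampling and to uniform sampling.
\end{thm}
\begin{proof}
The vector $Z=(\|G\|,G)$ lies on the boundary of $\K_{d-1}$. One reweighted draw from stratum $i$ has mean $\E[G;I=i]$ and constant norm $\E[\|G\|;I=i]$. Its variance is therefore $M(\E[Z;I=i])^2$. Optimizing the allocation and the strata gives $V^{(k)}=M_k(Z)^2/b$. The first inequality is now Lemma~\ref{lem:cone}(a), and the second follows from $(\E\|G\|)^2\le\E\|G\|^2$. Both are equalities for $G$ uniform on $\Sp^{d-1}$. Finite samples approach equality by Lemma~\ref{lem:cone}(b).
\end{proof}

The factor $k^{-2/d}$ is close to one when $d$ is much larger than $\log k$. A better guarantee should hold if most of the variance lies in a few directions. To prove one, we need an estimate for Gaussian codebooks.

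\begin{lemma}\label{lem:code}
Let $A=\mathrm{diag}(\alpha_j)$ with $0<\alpha_j\le1$, and suppose $0<u:=\mathrm{tr}(\Id-A)\le r$. Put $\tau(\x)=\x^\top A(\Id-A)\x/u$. If $\tau>0$, $\tau\ge\tau(\x)$ and $Y\sim\mathcal N(0,\tau(A^{-1}-\Id))$, then
\[
\Pr\Big(\|\x-Y\|^2\le\|A\x\|^2+\tau(u+\sqrt{12r})\Big)\ge\tfrac12\sqrt{\det A}\;e^{-\sqrt{3r}}.
\]
\end{lemma}
\begin{proof}
Let $Y'\sim\mathcal N((\Id-A)\x,\tau(\Id-A))$. Completing the square in each coordinate shows that its density with respect to the law of $Y$ is
\[
(\det A)^{-1/2}\exp\Big(\frac{\x^\top A\x-\|\x-\y\|^2}{2\tau}\Big).
\]
The variable $\|\x-Y'\|^2$ has mean $\|A\x\|^2+\tau u\ge\x^\top A\x$ and variance
\[
4\tau\,\x^\top A^2(\Id-A)\x+2\tau^2\,\mathrm{tr}\big((\Id-A)^2\big)\le6\tau^2r.
\]
By Chebyshev's inequality, it is within $\tau\sqrt{12r}$ of its mean with probability at least $1/2$. On this set the required distance bound holds, and the density is at most $(\det A)^{-1/2}e^{\sqrt{3r}}$.
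\end{proof}

Combining this lemma with the one-dimensional case of Theorem~\ref{thm:values} gives a bound that depends only on the spectrum.

\begin{thm}\label{thm:cov}
There is a universal constant $C$ with the following property. Let $X$ be nonconstant, let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of its covariance matrix, and let $k\ge2$. Define $\theta>0$ and $D$ by
\[
\prod_j\max\{1,\lambda_j/\theta\}=k^2,\qquad D=\sum_j\min\{\lambda_j,\theta\}.
\]
Then $N_k(X)\le\sqrt D+C\sqrt\theta$. If $X$ is Gaussian, then $N_k(X)\ge\sqrt D$.
\end{thm}
\begin{proof}
We may assume that $X$ is centered with covariance $\mathrm{diag}(\lambda_j)$. Put $\kappa_j=\min\{1,\theta/\lambda_j\}$, $s=\sum_j(1-\kappa_j)$ and $r=\lceil s\rceil$. From $1-s\le\prod_j\kappa_j=k^{-2}\le e^{-s}$ we get $s\ge3/4$, $r\le2s$ and $k\ge e^{r/4}$. At least $r$ eigenvalues exceed $\theta$, so $D\ge r\theta$.

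\emph{Step 1: strata for an exceptional event.} Let $A=\mathrm{diag}(\alpha_j)$ with $\kappa_j\le\alpha_j\le1$. We claim that any event $\Ev$ can be split into at most $k/2$ strata such that, however its complement is stratified,
\begin{equation}\label{eq:backup}
N\big(1_\Ev(\Id-A)X;I\big)\le20r\sqrt{\theta\Pr(\Ev)}.
\end{equation}
Assume $\Pr(\Ev)>0$. Let $J=\{j:\kappa_j<1/16\}$, so $|J|\le2r$. For $j\in J$, let $k_j=\lceil\kappa_j^{-1/2}/4\rceil\le\kappa_j^{-1/2}/2$. Given $\Ev$, the variance of $X_j$ is at most $\lambda_j/\Pr(\Ev)$. Since $\rho_{1,k_j}<4/k_j^2$, Theorem~\ref{thm:main} splits $\Ev$ into $k_j$ strata on which the objective of $1_\Ev X_j$ is at most
\[
\Pr(\Ev)\cdot\frac2{k_j}\sqrt{\lambda_j/\Pr(\Ev)}\le8\sqrt{\theta\Pr(\Ev)}.
\]
The common refinement has at most $\prod_{j\in J}k_j\le k/2$ strata; this also holds for empty $J$. The remaining coordinates have $\lambda_j\le16\theta$, so together they contribute at most
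\[
\Big(\Pr(\Ev)\sum_{j\notin J}(1-\kappa_j)^2\lambda_j\Big)^{1/2}\le4\sqrt{r\theta\Pr(\Ev)}.
\]
Property~\ref{pr:N} now gives~\eqref{eq:backup}.

Fix a universal $r_0\ge144$ such that $e^{r/4}\ge2r^3$ and $\exp(-e^{\sqrt r}/(8r^3))\le r^{-2}$ for all $r>r_0$. If $r\le r_0$, take $\alpha_j=\kappa_j$ and let $\Ev$ be the whole space. Then $\E\|AX\|^2\le D$, so $N_k(X)\le\sqrt D+20r_0\sqrt\theta$.

\emph{Step 2: a codebook.} Let $r>r_0$. Put $\delta=12/\sqrt r\le1$ and $\alpha_j=\kappa_je^{\delta(1-\kappa_j)}$. Then $\kappa_j\le\alpha_j\le1$, and $\alpha_j<1$ whenever $\kappa_j<1$. In the notation of Lemma~\ref{lem:code} we have $0<u\le r$ and, using $e^x\le1+2x$ on $[0,1]$,
\[
\sqrt{\det A}=\frac{e^{\delta s/2}}k\ge\frac{e^{3\sqrt r}}k,\qquad\sum_j\alpha_j\lambda_j\le D+24\sqrt r\,\theta,\qquad\E\tau(X)\le e\theta.
\]
For each of the $r^3$ values $\tau=\theta/r,2\theta/r,\dots,r^2\theta$, draw $\lfloor k/(2r^3)\rfloor\ge k/(4r^3)$ independent codewords from $\mathcal N(0,\tau(A^{-1}-\Id))$. There are at most $k/2$ codewords in all. Call $\x$ covered if its squared distance to some codeword is at most
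\[
\Delta(\x)=\|A\x\|^2+\big(\tau(\x)+\theta/r\big)\big(u+\sqrt{12r}\big).
\]
If $\tau(\x)\le r^2\theta$, one of the values of $\tau$ lies in $[\tau(\x),\tau(\x)+\theta/r]$. By Lemma~\ref{lem:code}, each of its codewords covers $\x$ with probability at least $e^{\sqrt r}/(2k)$. So $\x$ is uncovered with probability at most $r^{-2}$. By Markov's inequality, $\Pr(\tau(X)>r^2\theta)\le e/r^2$. Hence there is a codebook for which the event $\Ev$ that $X$ is uncovered has probability at most $4/r^2$.

\emph{Step 3: combining the two.} Stratify $\Ev$ by Step 1, and its complement by the nearest codeword. This uses at most $k$ strata. The vector $X'=X-1_\Ev(\Id-A)X$ equals $AX$ on $\Ev$ and $X$ elsewhere. Apply Property~\ref{pr:N}(ii), with center $0$ on $\Ev$ and the codewords elsewhere. Since $\E\|AX\|^2+u\,\E\tau(X)=\sum_j\alpha_j\lambda_j$, we obtain
\[
N(X';I)^2\le\E\Delta(X)\le\sum_j\alpha_j\lambda_j+e\theta\sqrt{12r}+2\theta\le D+36\sqrt r\,\theta\le(\sqrt D+18\sqrt\theta)^2,
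\]
where the last inequality uses $D\ge r\theta$. Adding~\eqref{eq:backup} gives $N(X;I)\le\sqrt D+58\sqrt\theta$.

\emph{Step 4: the Gaussian lower bound.} Let $X$ be Gaussian and let $I$ be any $k$-stratification, with empty strata discarded. Put $c_{ij}=\V(X_j\mid I=i)>0$ and $\xi_j=\prod_ic_{ij}^{p_i}\le\sum_ip_ic_{ij}\le\lambda_j$. Conditioning on $I$ lowers differential entropy by at most $\log k$, and independent Gaussians maximize entropy for given coordinate variances~\cite{CT06}. Hence $\prod_j\xi_j\ge k^{-2}\prod_j\lambda_j=\prod_jD_j$, where $D_j=\min\{\lambda_j,\theta\}$. Moreover,
\[
\xi_j\ge D_j+D_j\log(\xi_j/D_j)\ge D_j+\theta\log(\xi_j/D_j),
\]
because the logarithm is nonpositive whenever $D_j<\theta$. Summing gives $\sum_j\xi_j\ge D$. By the AM--GM and H\"older inequalities,
\[
N(X;I)^2\ge\prod_i\Big(\sum_jc_{ij}\Big)^{p_i}\ge\sum_j\xi_j\ge D.\qedhere
\]
\end{proof}

The number $D$ is the Gaussian distortion--rate function at rate $\log k$, and $D/\theta\ge1$ is an effective dimension. Thus the largest value of $N_k(X)^2$ for a given covariance is $D(1+O(\sqrt{\theta/D}))$. It is always within a universal factor of $D$, and is asymptotic to $D$ as the effective dimension grows. This bound can replace $\sigma_y^2\rho_{d,k}$ for each class in the proof of Theorem~\ref{thm:sgd}(a).

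\section{Examples}
\label{sec:examples}
Since the results concern the worst case, we illustrate them by exact calculations. We have not run experiments.

\subsection{Values of the Constant}
Table~\ref{tab} evaluates the formulas of Theorem~\ref{thm:values}. For instance, ten strata remove more than $96\%$ of the variance of every one-dimensional dataset.

\begin{table}[htpb]
\centering
\caption{Worst ratio of stratified to uniform variance, to three decimals.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$j$&2&3&4&5&6&10\\\hline\hline
$\rho_{1,j}$ ($j$ strata on the line)&0.595&0.316&0.189&0.125&0.088&0.032\\
$\rho_{j,2}$ (two strata in $\R^j$)&0.750&0.820&0.859&0.885&0.902&0.939\\\hline
\end{tabular}
\end{table}

These ratios are for real allocations, as in the objective of~\cite{ZZ14}. Integer allocations approach them when $b$ is large compared with $k$, but rounding matters for small $b$. For the dataset $\{-1,0,0,0,0,1\}$ and $b=2$, uniform sampling has variance $1/6$. With two strata, the variance is $\frac1{36}\sum(x_s-x_{s'})^2$, summed over unordered pairs in a common stratum, and this is at least $1/9$. So $R_{1,2}\ge2/3>\rho_{1,2}$.

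\subsection{Comparison with $k$-means}
Zhao and Zhang suggest $k$-means as a simpler way to form the strata, and report no loss on their benchmarks. In the worst case the two objectives behave very differently.

\begin{prop}\label{prop:kmeans}
For every $k\ge2$ and $\varepsilon>0$, there is a dataset on the line for which the cells $I$ of the optimal $k$-means centers satisfy $N(X;I)^2\ge(1-\varepsilon)\V(X)$. On this dataset, every $k$-stratification with proportional allocation has variance at least $(1-\varepsilon)\V(X)/b$.
\end{prop}
\begin{proof}
Fix $J\ge k$ and a large integer $R$. Let $X=R^j$ with probability $\omega_jR^{-2j}$ for $j\in[J]$, and $X=0$ otherwise. Here $\omega_j=2$ for the largest $k-1$ indices, and $\omega_j=1$ for the rest. This is the law of a dataset of size $R^{2J}$. As $R\to\infty$, we have $\V(X)\to J+k-1$.

The optimal $k$-means partition of the $J+1$ values maximizes the sum of $\E[X;X\in S]^2/\Pr(X\in S)$ over its cells $S$. Such a term tends to $0$ if $0\in S$, and to $\omega_j$ if $\min S=R^j$. For large $R$, the optimum therefore isolates the largest $k-1$ values and puts all the others in one cell. That cell has probability tending to $1$ and variance tending to $J-k+1$. Hence $N(X;I)^2/\V(X)\to(J-k+1)/(J+k-1)$, which exceeds $1-\varepsilon$ for large $J$.

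With $b_i=bp_i$, any strata have variance $\sum_ip_iv_i/b$. The numerator is at least the optimal $k$-means cost, which is at least $N(X;I)^2$ by Property~\ref{pr:N}(ii).
\end{proof}

On the same dataset, Algorithm~\ref{alg} achieves an expected ratio of at most $\pi^2/(3k^2)$. The guarantee thus depends on both the allocation rule and the choice of strata.

\section{Conclusion}
\label{sec:conclusion}
The stratification objective of Zhao and Zhang guarantees a variance reduction on every dataset, and Student's $t$ with $d+2$ degrees of freedom is the exact worst case for every number of strata. The symmetry behind this fact also gives a non-iterative algorithm and the exact worst case for stratified importance sampling. For $d\ge2$ and $k\ge3$, we have evaluated $\rho_{d,k}$ only up to the factor $C_d$, and we have not proved that the worst distribution is unique. The exact value of $R_{d,b}$ for integer allocations also remains open.

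\end{document}
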